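# Are Replays Needed to Track Significant Preference Shifts in Dueling Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suk and Agarwal (2023) proved that, in $K$-armed dueling bandits whose changing preferences satisfy SST∩STI, dynamic regret $O\big(\log^3(T)\sum_i\sqrt{K(\tau_{i+1}-\tau_i)}\big)$ is attainable without knowing the significant shifts $\tau_i$. We give a short, self-contained proof of this result by way of a simpler algorithm, and lower the factor $\log^3 T$ to $\log^{3/2}T$. The multi-scale schedule of replays is replaced by one token counter per arm. Exploration is cheap because the counters are nonnegative. Shifts are detected quickly because an integer walk with unit steps cannot skip a level.

## 1 Introduction

In dueling bandits, a learner picks two of $K$ arms in each of $T$ rounds and sees a noisy comparison between them. When preferences change over time, the learner is judged by its *dynamic regret* against the current best arm. Many changes are harmless. A *significant shift* (Suk and Kpotufe, 2022) occurs only when every arm has suffered large regret on some interval.

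Suk and Agarwal (2023) showed that regret $\tilde O(\sqrt{K(\tilde L+1)T})$ is attainable under strong stochastic transitivity (SST) and the stochastic triangle inequality (STI), where $\tilde L$ is the unknown number of significant shifts. Their algorithm, METASWIFT, recursively launches copies of a base algorithm, called *replays*, at random times and at every dyadic length. Most of their proof concerns these replays. It classifies nested replays to bound their cost, and then cuts time into "bad segments" to show that some replay has the right start and length.

**Question.** *Can the same guarantee be proved without scheduling exploration at multiple time scales?*

### 1.1 Our Contributions

We show that it can.

**Theorem 1 (Informal).** *Under SST∩STI, an elimination algorithm with one token counter per arm attains the phase-by-phase regret bound of Suk and Agarwal, with $\log^{3/2}T$ in place of $\log^3T$, knowing only $K$ and $T$.*

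The model, the assumptions and the definition of significant shifts are theirs. The algorithm attaining the bound is different, and we make no claim about METASWIFT itself.

**Key idea in the upper bound.** An evicted arm occasionally receives a token. It may duel as long as it holds one, gaining a token for each win and losing one for each loss. The outcomes of the duels therefore decide how long the arm is explored. Each of the two long parts of the earlier proof becomes a counting argument.

- *Cost of exploration.* In token duels, losses minus wins cannot exceed the number of tokens issued (Lemma 5).
- *Speed of detection.* If an arm's score exceeds the restart threshold by $d$, there are at least $d$ rounds at which one token would have forced a restart (Lemma 8).

No outside theorem is needed beyond Markov's inequality.

### 1.2 Related Work

**Dueling bandits.** SST and STI go back to Yue et al. (2012). Saha and Gupta (2022) studied dynamic regret when the amount of change is known. Kleine Buening and Saha (2022) adapted to significant shifts, with linear dependence on $K$. The closest work is Suk and Agarwal (2023); the left inequality of our Lemma 4 is theirs, and we reprove it. Scoring an arm against a random active arm is the Beat-the-Mean idea of Yue and Joachims (2011). Suk and Agarwal (2024) use related weighted Borda scores under non-stationarity.

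**Non-stationary multi-armed bandits.** Randomized exploration at many scales underlies Auer et al. (2019), Wei and Luo (2021), and Suk and Kpotufe (2022). We keep their inverse-square-root exploration rate. From the last of these we also keep eviction tests on all intervals, a harmonic sum over the eviction order, and the matching of episodes to phases.

Zhang (2026) obtains switching regret $O(\sqrt{(S+1)KT}\log^4T)$ on oblivious loss tables for unknown $S$, using auxiliary learners on dyadic intervals. That algorithm, like ours, keeps its tests from affecting the main learner's updates. Its bound is not phase-by-phase, and it does not directly cover duels, where an arm's loss depends on the opponent the learner chose.

**Sequential tests.** Following a cumulative score until it returns to zero is the idea behind CUSUM (Page, 1954). Banerjee and Veeravalli (2012) use such a score to decide when to take observations. Chen and Frazier (2017) use wins-minus-losses counters in stationary dueling bandits. The counting in Lemma 8 is the classical ladder-epoch argument (Feller, 1971, Ch. XII), applied to the time-reversed path. Our contribution is to use these devices in place of replays.

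## 2 Problem Formulation

Let $K,T\ge2$. An arbitrary sequence of preference matrices $P_1,\dots,P_T\in[0,1]^{K\times K}$, with $P_t(i,j)+P_t(j,i)=1$, is fixed before play. In round $t$ the learner chooses $(i_t,j_t)\in[K]^2$ and observes a duel, which $i_t$ wins with probability $P_t(i_t,j_t)$. Put $\delta_t(i,j)=P_t(i,j)-\frac12$, so that $\delta_t$ is antisymmetric.

**Definition 1 (SST∩STI).** Each round has a total order $\succeq_t$ on the arms such that, whenever $i\succeq_t j\succeq_t k$,
$$\max\{\delta_t(i,j),\delta_t(j,k)\}\ \le\ \delta_t(i,k)\ \le\ \delta_t(i,j)+\delta_t(j,k).$$
The left inequality is SST and the right one is STI.

**Regret notion.** By SST, $\delta_t(i,k)\ge\delta_t(i,i)=0$ whenever $i\succeq_t k$. The top arm $a_t^*$ is therefore a Condorcet winner. Write $\Delta_t(a)=\delta_t(a_t^*,a)\in[0,\frac12]$ and
$$\mathrm{DR}(T)=\sum_{t=1}^T\frac{\Delta_t(i_t)+\Delta_t(j_t)}2 .$$

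**Measure of non-stationarity.** Intervals are sets of rounds, and $|I|$ is the number of rounds in $I$.

**Definition 2 (Significant shifts).** Arm $a$ has *significant regret* on $[s_1,s_2]$, where $s_1<s_2$, if $\sum_{s=s_1}^{s_2}\Delta_s(a)\ge\sqrt{K(s_2-s_1)}$. Set $\tau_0=1$. Let $\tau_{i+1}$ be the first $t>\tau_i$ such that every arm has significant regret on some subinterval of $[\tau_i,t]$. Let $\tilde L$ be the number of these shifts up to round $T$, and set $\tau_{\tilde L+1}=T+1$. The intervals $[\tau_i,\tau_{i+1})$ are the *phases*.

We use only one consequence of this definition. By the minimality of $\tau_{i+1}$, each phase has a *safe arm* $a^\sharp$ with
$$\sum_{t\in I}\Delta_t(a^\sharp)\le\sqrt{K|I|}\qquad\text{for every interval $I$ in the phase.}\tag{1}$$
For $|I|=1$ this is trivial.

## 3 Hardness in the Condorcet Winner Setting

Suk and Agarwal (2023) also show that a Condorcet winner alone is not enough. For completeness we recall their construction and finish with an averaging argument. Later sections do not use this result.

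**Theorem 2.** *For $K=3$ and each $T$, there is a finite family of environments satisfying SST, all with $\tilde L=0$, on one of which any given algorithm has $\mathbb E[\mathrm{DR}(T)]\ge T/6$.*

*Proof.* Choose a middle arm $m$ uniformly at random, once. In each round, a fresh fair coin makes one of the other two arms the top arm and the other the bottom arm. Set $\delta_t(\text{top},m)=\delta_t(m,\text{bottom})=1/(2T)$ and $\delta_t(\text{top},\text{bottom})=\frac12$. SST holds, and arm $m$ has total regret $\frac12$, so $\tilde L=0$.

Given $m$ and the past, every duel is a fair coin. Hence $(i_t,j_t)$ is independent of the bottom arm of round $t$, which is uniform. The expected regret per round is at least $\frac13\cdot\frac12$, and some realization of the environment does at least as badly as this average. ∎

## 4 Dynamic Regret Upper Bound under SST/STI

Let $H=\sum_{k=1}^K1/k\le1+\ln K$.

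**Theorem 3.** *Under SST∩STI, Algorithm 1, which takes only $K$ and $T$ as input, satisfies*
$$\mathbb E[\mathrm{DR}(T)]\le72\,H\sqrt{\ln(KT)}\;\sum_{i=0}^{\tilde L}\sqrt{K(\tau_{i+1}-\tau_i)} .$$

If $K\le T$, the leading factor is $O(\log^{3/2}T)$. If $K>T$, every algorithm has regret at most $T\le\sqrt{KT}\le\sum_i\sqrt{K(\tau_{i+1}-\tau_i)}$. Thus, for an absolute constant $C_0$ and all $K$,
$$\mathbb E[\mathrm{DR}(T)]\le C_0\log^{3/2}(T)\sum_{i=0}^{\tilde L}\sqrt{K(\tau_{i+1}-\tau_i)}\le C_0\log^{3/2}(T)\sqrt{K(\tilde L+1)T},$$
where the last step is Cauchy–Schwarz. This implies both bounds in Theorem 4 of Suk and Agarwal (2023).

## 5 Algorithm

### 5.1 Parameters and Scores

Define a token rate $\rho$ and a confidence width $w$ by
$$\lambda=4\ln(KT),\qquad \rho(m)=\min\Big\{1,\sqrt{K\lambda/m}\Big\},\qquad w(m)=\frac{2\lambda}{\rho(m)},$$
and write $w_I=w(|I|)$. The function $w$ is nondecreasing. Since $\lambda\ge4$,
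$$w(m)\ge\max\{1,\,4\sqrt{m/K}\},\qquad\text{and}\qquad \tfrac K2\,w(m)=\sqrt{K\lambda m}\ \text{ if } m\ge K\lambda.\tag{2}$$

Each round has a *candidate* $i_t$ and a *challenger* $c_t$. Let $X_t=+1$ if the challenger wins their duel and $X_t=-1$ otherwise. The algorithm may skip this duel, in which case we regard $X_t$ as drawn but unseen. The *score* of arm $a$ on an interval $I$ is
$$S_I(a)=\sum_{t\in I}X_t\mathbf 1\{c_t=a\}.$$
The score is *observed* if no duel with challenger $a$ was skipped in $I$.

### 5.2 Elimination with Tokens

> **Algorithm 1.** Play proceeds in episodes, the first starting at round 1. An episode starting at round $t_0$ begins with active set $\mathcal A_{t_0}=[K]$ and no tokens. In each of its rounds $t$:
>
> 1. **Draw.** Independently draw $i_t$ uniformly from $\mathcal A_t$, $c_t$ uniformly from $[K]$, and $B_t\sim\mathrm{Ber}(\rho_t)$, where $\rho_t=\rho(t-t_0+1)$. Give $B_t$ tokens to $c_t$. Let $Z_t=1$ if $c_t$ now holds a token, and $Z_t=0$ otherwise.
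> 2. **Duel.** If $c_t\in\mathcal A_t$ or $Z_t=1$, play $(i_t,c_t)$ and add $Z_tX_t$ to the tokens of $c_t$. Otherwise skip that duel and play $(i_t,i_t)$.
> 3. **Evict.** Form $\mathcal A_{t+1}$ by removing each $a\in\mathcal A_t$ such that $S_I(a')-S_I(a)>3w_I$ for some $a'\in\mathcal A_t$ and some $I=[s,t]$ with $s\ge t_0$.
> 4. **Restart.** If some arm $a\in[K]$ has an observed score $S_I(a)>8Hw_I$ on some $I=[s,t]$ with $s\ge t_0$, start a new episode at round $t+1$.

Within an episode the active set only shrinks, and active arms are never skipped. So Step 3 uses only observed scores.

The active set never becomes empty. Indeed, take an active arm with the largest one-round score $S_{\{t\}}$. It passed all earlier tests, none of its deficits against active arms grows in round $t$, and the thresholds do not decrease. It therefore survives.

## 6 Regret Analysis

This section contains the complete proof of Theorem 3.

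### 6.1 Decomposing the Regret

SST and STI enter only through the following lemma.

**Lemma 4.** *For all arms $a,h$, we have $\ \Delta_t(h)-2\Delta_t(a)\le\delta_t(a,h)\le\Delta_t(h)$.*

*Proof.* If $a\succeq_t h$, Definition 1 applied to $(a_t^*,a,h)$ gives $\Delta_t(h)-\Delta_t(a)\le\delta_t(a,h)\le\Delta_t(h)$. If $h\succeq_t a$, SST applied to $(a_t^*,h,a)$ gives $\Delta_t(h)\le\Delta_t(a)$ and $\delta_t(h,a)\le\Delta_t(a)$. Hence $\Delta_t(h)-2\Delta_t(a)\le\delta_t(a,h)\le0$. ∎

Let $r_t=\frac1{|\mathcal A_t|}\sum_{h\in\mathcal A_t}\Delta_t(h)$ be the mean regret of the active arms.

**Lemma 5 (Tokens pay for exploration).** $\ \mathbb E[\mathrm{DR}(T)]\le\mathbb E\sum_{t=1}^T(2r_t+\rho_t/4)$.

*Proof.* The second arm played, $j_t$, satisfies
$$\Delta_t(j_t)\le2\Delta_t(i_t)+\Delta_t(c_t)\mathbf 1\{c_t\in\mathcal A_t\}-Z_t\,\delta_t(c_t,i_t).$$
For $Z_t=1$ this follows from Lemma 4 with $(a,h)=(i_t,c_t)$. For $Z_t=0$ it holds because either $j_t=i_t$ or $j_t=c_t\in\mathcal A_t$.

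Given the past, $\Delta_t(i_t)$ has mean $r_t$, and $\Delta_t(c_t)\mathbf 1\{c_t\in\mathcal A_t\}$ has mean $|\mathcal A_t|r_t/K\le r_t$. Given also the draws of Step 1, $X_t$ has mean $2\delta_t(c_t,i_t)$. Therefore
$$\mathbb E[\mathrm{DR}(T)]\le\mathbb E\sum_{t=1}^T\big(2r_t-Z_tX_t/4\big).$$
The sum of $B_t+Z_tX_t$ over an episode is the number of tokens held at its end, so it is nonnegative. Thus $-\mathbb E\sum_tZ_tX_t\le\mathbb E\sum_tB_t=\mathbb E\sum_t\rho_t$. ∎

### 6.2 Relating Scores to Regret

For each $t_0\in[T]$, let the *run from $t_0$* be an episode started at $t_0$ and continued to round $T$ with Step 4 ignored. Give different runs independent randomness. We realize Algorithm 1 by following the run from round 1 until Step 4 fires at some round $t$, then following the run from $t+1$, and so on.

Within a run, the rules that generate $(\mathcal A_t,i_t,c_t,X_t)_{t\ge t_0}$ never refer to tokens. **This whole sequence is therefore independent of the coins $(B_t)_{t\ge t_0}$.** The coins decide only which of the $X_t$ are seen.

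Fix a run, and define
$$g_t(a)=\frac1{|\mathcal A_t|}\sum_{h\in\mathcal A_t}\big(\Delta_t(h)-\delta_t(a,h)\big),\qquad R_I=\frac2K\sum_{t\in I}r_t,\qquad G_I(a)=\frac2K\sum_{t\in I}g_t(a).$$
Lemma 4 and the antisymmetry of $\delta_t$ give, respectively,
$$0\le g_t(a)\le2\Delta_t(a),\qquad \frac1{|\mathcal A_t|}\sum_{a\in\mathcal A_t}g_t(a)=r_t.\tag{3}$$

**Definition 3 (Triggers).** A round $s\ge t_0$ is a *trigger with endpoint $v\ge s$* if
$$S_{[s,u]}(c_s)>0\ \text{ for all }u\in[s,v],\qquad\text{and}\qquad S_{[s,v]}(c_s)>8Hw_{[s,v]}.$$
Let $\mathcal T_t$ be the set of triggers that have an endpoint $v\le t$.

A token issued at a trigger forces a restart. Indeed, if $B_s=1$, then by induction $c_s$ holds at least $1+S_{[s,u]}(c_s)\ge1$ tokens after each round $u\in[s,v]$. So $S_{[s,v]}(c_s)$ is observed, and the condition of Step 4 holds at round $v$.

**Lemma 6 (Good event).** *There is an event $\mathcal E$, of probability at least $1-1/T$, on which the following hold in the run from every $t_0$.*

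*(a) $|S_I(a)-R_I+G_I(a)|\le w_I$ for all arms $a$ and all intervals $I\subseteq[t_0,T]$.*

*(b) For all $t\ge t_0$, if $|\mathcal T_t|\ge w(t-t_0+1)$, then $B_s=1$ for some $s\in\mathcal T_t$.*

*Proof.* (a) Let $Y_t=X_t\mathbf 1\{c_t=a\}\in[-1,1]$. Given the past of the run, $Y_t$ has mean $\mu_t=\frac2K(r_t-g_t(a))$ and second moment $1/K$. Take $\eta=\rho(|I|)\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\pm\eta Y_t}$ is at most $e^{\pm\eta\mu_t+\eta^2/K}$. Hence
$$\mathbb E\exp\Big(\pm\eta\sum_{t\in I}(Y_t-\mu_t)\Big)\le e^{\eta^2|I|/K}\le e^{\lambda}.$$
As $\eta w_I=2\lambda$, Markov's inequality shows that (a) fails for this $a$ and $I$ with probability at most $2e^{-\lambda}$.

(b) Put $m=t-t_0+1$. The set $\mathcal T_t$ is independent of the coins, and each coin up to round $t$ has success probability at least $\rho(m)$. So (b) fails for this $t$ with probability at most $(1-\rho(m))^{w(m)}\le e^{-\lambda}$.

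A union bound gives total failure probability at most $T(2KT^2+T)(KT)^{-4}\le1/T$. ∎

Suppose $I$ lies in a phase with safe arm $a^\sharp$. By (1), (2) and (3), $G_I(a^\sharp)\le4\sqrt{|I|/K}\le w_I$. Also $G_I(a)\ge0$ for every arm $a$. So on $\mathcal E$,
$$S_I(a)\le R_I+w_I\ \text{ for every arm }a,\qquad\quad S_I(a^\sharp)\ge R_I-2w_I.\tag{4}$$

### 6.3 Episodes Align with Phases

**Lemma 7 (No false restarts).** *On $\mathcal E$, an episode contained in a single phase does not end in a restart.*

*Proof.* Let the episode be $[t_0,t]$, and let $a^\sharp$ be the safe arm of its phase. By (4), $a^\sharp$ is not evicted in this episode.

Consider an interval $J=[s,u]\subseteq[t_0,t]$ and an arm $a\in\mathcal A_u$. If $s<u$, then $a$ passed the eviction test against $a^\sharp$ on $[s,u-1]$. One round changes a score difference by at most 1. So in all cases $S_J(a^\sharp)-S_J(a)\le3w_J+1\le4w_J$. Lemma 6(a) and (4) now give
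$$G_J(a)\le R_J-S_J(a)+w_J\le S_J(a^\sharp)-S_J(a)+3w_J\le7w_J.\tag{5}$$

The active sets are nested, so we may label the arms so that $\mathcal A_u=\{1,\dots,|\mathcal A_u|\}$ throughout the episode. Fix $I=[s,t]$, and let $I_k$ be the initial part of $I$, possibly empty, during which arm $k$ is active. On $I_k$ we have $|\mathcal A_u|\ge k$. By (3) and (5),
$$R_I=\frac2K\sum_{k=1}^K\sum_{u\in I_k}\frac{g_u(k)}{|\mathcal A_u|}\le\sum_{k=1}^K\frac{G_{I_k}(k)}k\le7Hw_I .$$
By (4), every score on $I$ is at most $8Hw_I$. So Step 4 does not fire at round $t$. ∎

### 6.4 Bounding the Regret of an Episode

The *pieces* of an interval $Q$ are its nonempty intersections with the phases. Put
$$\Phi(Q)=\sum_{J\text{ a piece of }Q}\sqrt{K\lambda|J|}\ \ge\ \sqrt{K\lambda|Q|}.$$

**Lemma 8 (Regret creates triggers).** *On $\mathcal E$, every episode $Q$ satisfies $\sum_{t\in Q}r_t\le12H\,\Phi(Q)$.*

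*Proof.* Write $Q=[t_0,t_1]$ and $\mathcal T=\mathcal T_{t_1-1}$, which is empty if $t_1=t_0$. Step 4 did not fire before round $t_1$, so $B_s=0$ for all $s\in\mathcal T$. By Lemma 6(b),
$$|\mathcal T|\le w_Q.\tag{6}$$

Let $J$ be a piece of $[t_0,t_1-1]$, with last round $v$ and safe arm $a^\sharp$. For each integer $k$ with $8Hw_J<k\le S_J(a^\sharp)$, let $s_k$ be the **last** round $s\in J$ such that $S_{[s,v]}(a^\sharp)\ge k$. Scores move in steps of $0$ or $\pm1$, so $S_{[s_k,v]}(a^\sharp)=k$. In particular, the rounds $s_k$ are distinct. Since $s_k$ is last,
$$S_{[s_k,u]}(a^\sharp)=k-S_{[u+1,v]}(a^\sharp)>0\qquad\text{for all }u\in[s_k,v].$$
Taking $u=s_k$ shows that $c_{s_k}=a^\sharp$. As $k>8Hw_J\ge8Hw_{[s_k,v]}$, each $s_k$ is a trigger with endpoint $v$.

Counting the integers $k$ gives $|\mathcal T\cap J|\ge S_J(a^\sharp)-8Hw_J$. Together with (4), this yields
$$\sum_{t\in J}r_t=\tfrac K2R_J\le10H\cdot\tfrac K2w_J+\tfrac K2|\mathcal T\cap J|.\tag{7}$$

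It remains to add up the pieces. A piece with $|J|<K\lambda$ contributes at most $|J|\le\sqrt{K\lambda|J|}$. For the longer pieces we use (7), where $\frac K2w_J=\sqrt{K\lambda|J|}$ by (2). If a longer piece exists, then $|Q|\ge K\lambda$, so by (6) and (2) the trigger terms total at most $\sqrt{K\lambda|Q|}$. Round $t_1$ contributes at most $\frac12$. Altogether,
$$\sum_{t\in Q}r_t\le10H\,\Phi(Q)+\sqrt{K\lambda|Q|}+\tfrac12\le12H\,\Phi(Q).\qquad∎$$

### 6.5 Proof of Theorem 3

On $\mathcal E$, each phase meets at most two episodes. Otherwise a middle episode would lie inside the phase and end in a restart, contradicting Lemma 7. Since $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$, summing over the episodes $Q$ gives
$$\sum_Q\Phi(Q)\le\sqrt2\,\Phi([1,T]).$$
Every episode also satisfies $\sum_{t\in Q}\rho_t\le2\sqrt{K\lambda|Q|}\le2\Phi(Q)$. With Lemma 8, we obtain on $\mathcal E$
$$\sum_{t=1}^T(2r_t+\rho_t/4)\le\big(24H+\tfrac12\big)\sqrt2\,\Phi([1,T])\le35H\,\Phi([1,T]).$$
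The left side never exceeds $5T/4$. So the complement of $\mathcal E$ adds at most $5/4\le\Phi([1,T])$ to its expectation. By Lemma 5,
$$\mathbb E[\mathrm{DR}(T)]\le36H\,\Phi([1,T])=72\,H\sqrt{\ln(KT)}\sum_{i=0}^{\tilde L}\sqrt{K(\tau_{i+1}-\tau_i)}.\qquad∎$$

## 7 Conclusion

Significant preference shifts can be tracked at the rate of Suk and Agarwal (2023) with one active set per episode and one counter per arm. The proof uses the preference model only through Lemma 4, and significant shifts only through (1). It therefore applies to any fixed partition of time whose parts each have a safe arm. We leave open whether the remaining factor $\log K\sqrt{\log T}$ can be reduced.
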